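\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}

\newcommand{\rev}{\mathsf{rev}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Reg}{\mathcal{A}}

\title{Machine Learning as Iterated Belief Change\\ without Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Aravanis has shown that a training run of a binary Artificial Neural Network can be reproduced by one lexicographic revision and one moderate contraction per update, provided that no input changes its classification twice (condition (SD)). The sentences that he uses are read off the network after the update has taken place. We ask what happens when they must be determined by the training batch alone. Each batch is assigned a fixed list of belief changes. Auxiliary atoms and any initial plausibility order are allowed, and the network is assumed always to accept some input. We show that every deterministic learner with $N$ states can be reproduced in this way. With lexicographic revision and moderate contraction, the worst-case number of changes per update is $\Theta(N)$. With natural contraction in place of moderate contraction, it is $\Theta(\log N)$, the best worst-case order for any Darwiche-Pearl operators. The gap is exponential on \emph{every} run of $T$ pairwise distinct belief sets that satisfies (SD) and arises by repeating one batch. There, natural contraction needs $\Theta(\log T)$ changes per update, whereas the lexicographic-moderate pair needs $\Omega(\sqrt{T})$; the latter needs $\Theta(T)$ if the set of accepted inputs grows, and $\Theta(\sqrt{T})$ if it shrinks. On an explicit, exponentially long gradient-descent run of one sigmoid neuron with $n$ inputs, the two costs are $\Theta(n)$ and $\Theta(2^n)$.
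\end{abstract}

\section{Introduction}

The theory of Alchourr\'{o}n, G\"{a}rdenfors and Makinson (AGM) describes how a rational agent accepts a sentence, by \emph{revision}, or gives one up, by \emph{contraction} \cite{agm85}. Darwiche and Pearl (DP) extended it to successive revisions \cite{darwiche97}, and their postulates have counterparts for contraction \cite{chopra08,konieczny17}. Standard operators that obey these postulates include \emph{lexicographic} revision \cite{nayak94}, and \emph{moderate} and \emph{natural} contraction \cite{ramachandran12}.

Aravanis has proposed to describe the training of Artificial Neural Networks (ANNs) in these terms \cite{aravanis25a,aravanis25b}. A network with binary inputs and one binary output computes a Boolean function, and so determines a belief set. Training produces a sequence $K_0,K_1,\ldots$ of belief sets. The main theorem of \cite{aravanis25b} concerns sequences that satisfy a monotonicity condition, (SD). It obtains each $K_{i+1}$ from $K_i$ by one lexicographic revision followed by one moderate contraction.

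Aravanis interprets the two sentences involved as standing in for the training signal, and invites a study of their relation to the training data. In his construction, they are defined from $K_i$ and $K_{i+1}$. The network must therefore perform its update before the agent can be told what to revise by. This suggests the question of the present article. \emph{Can each training batch be translated, once and for all, into a list of revisions and contractions, so that an agent who receives only these lists keeps the same beliefs as the network? If so, how long must the lists be?}

We allow the agent auxiliary atoms and any initial plausibility order. The list for a batch may depend neither on the current state nor on the time. All belief sets are assumed consistent. In this setting, we establish the following:

\begin{itemize}
\item With natural contraction and any DP revision operator, every deterministic learner whose state occupies $S$ bits has a translation with $12S+9$ changes per update (Theorem~\ref{thm_natural}). Some such learners need $S$ changes, whichever DP operators are used.

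\item With lexicographic revision and moderate contraction, a repeated list of $k$ changes can bring in previously unaccepted inputs at fewer than $2k$ updates. If the run satisfies (SD), it contains fewer than $16k^2$ distinct belief sets (Theorem~\ref{thm_lower}).

\item Both of these bounds have the right order. The lexicographic-moderate pair translates every learner with $N$ states using $4N+3$ changes per update. It generates every shrinking run of length $T$ using $O(\sqrt T)$ changes per update (Theorem~\ref{thm_upper}).

\item The exponential gap between the two contraction operators occurs for gradient descent on a single sigmoid neuron, on an exponentially long run that satisfies (SD) (Theorem~\ref{thm_neuron}).
\end{itemize}

The closest earlier result is that of Sauerwald and Beierle \cite{sauerwald22}, who prove that DP revision is Turing complete. They too repeat a fixed list of sentences, but they build the simulated machine into a purpose-made operator. Here the operators are standard and fixed, and the learner is encoded in the sentences. Liberatore has studied the complexity of mixed sequences of changes \cite{liberatore21}, and the reachability of one plausibility order from another when the sentences may depend on both orders \cite{liberatore25}. He has also shown that lexicographic revisions can describe a single order exponentially more compactly than natural revisions \cite{liberatore23}. Our separation concerns the description of a dynamics, and it favours the natural operator. Other work uses belief change as a learning method in its own right \cite{baltag19,schwind25}. To our knowledge, the cost of reproducing a given learner with given operators has not been determined before.

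Sections~\ref{sec_prelim} and~\ref{sec_operators} fix the notation and the operators. Section~\ref{sec_translation} defines translations, and proves a lower bound for all DP operators. Sections~\ref{sec_natural} and~\ref{sec_moderate} treat natural and moderate contraction, respectively, and Section~\ref{sec_gap} compares them.

\section{Formal Prerequisites}
\label{sec_prelim}

\noindent {\bf Possible Worlds:} We fix $n$ atoms, one for each input of the network, and identify their possible worlds with $\M=\{0,1\}^n$. A belief set $K$ is a deductively closed set of sentences over these atoms, and $[K]\subseteq\M$ is its set of models. The agent may use finitely many further, \emph{auxiliary} atoms. We write $\Omega$ for the worlds of the enlarged language, and $\pi:\Omega\to\M$ for restriction to the original atoms.

\vspace{2mm}

\noindent {\bf Epistemic States:} An epistemic state is a total preorder $\preceq$ over $\Omega$, with strict part $\prec$. Smaller worlds are more plausible. Worlds $x,y$ are \emph{tied} if $x\preceq y$ and $y\preceq x$. We write $\min(A,\preceq)$, or just $\min(A)$, for the minimal elements of $A$. The set $B=\min(\Omega,\preceq)$ is the \emph{front}. The agent believes what is true throughout the front, so its beliefs in the original language have the models $\pi(B)$.

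\vspace{2mm}

\noindent {\bf Learners:} A \emph{learner} consists of a set $Q$ of states, an initial state $q_0$, a finite set $D$ of batches, an update map $\delta:Q\times D\to Q$, and a non-empty set $F(q)\subseteq\M$ for each state $q$. For a binary ANN, a state comprises the weights and any variables of the optimizer, $\delta$ is a step of backpropagation, and $F(q)$ is the set of inputs that are \emph{accepted}, that is, mapped to $1$. If a state is stored in $S$ bits, then $|Q|\leqslant 2^S$.

\vspace{2mm}

\noindent {\bf Runs:} A \emph{run} is a finite sequence $K_0,K_1,\ldots$ of consistent belief sets. It is \emph{growing} if always $[K_p]\subseteq[K_{p+1}]$, and \emph{shrinking} if always $[K_p]\supseteq[K_{p+1}]$. An index $p$ is an \emph{entry} if some model of $K_p$ is a model of no earlier belief set. It is an \emph{exit} if some model of $K_p$ is a model of no later one. Thus the first index is an entry, and the last is an exit. With $\triangle$ denoting symmetric difference, the condition of \cite{aravanis25b} reads:

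\begin{center}
{\bf (SD)} \quad $[K_i]\,\triangle\,[K_l]\ \supseteq\ [K_j]\,\triangle\,[K_l]$, \ for all $i<j<l$.
\end{center}

\noindent It fails exactly when some world has one status at $i$ and $l$, and the opposite status at $j$. Hence (SD) says that each input changes its classification at most once. Growing and shrinking runs satisfy it.

\section{Iterated Belief Change}
\label{sec_operators}

For a non-empty $A\subseteq\Omega$, let $\rev(A)$ denote revision by a sentence whose models are $A$. Let $\con(A)$ denote contraction by a sentence whose \emph{counter}-models are $A$. We call both of them \emph{changes}, with \emph{favoured set} $A$. A change \emph{separates} two worlds if it favours exactly one of them. Revision by a contradiction is excluded. Contraction by a tautology alters nothing, and may be replaced by $\rev(\Omega)$.

Let a change lead from $\preceq$, with front $B$, to $\preceq'$, with front $B'$. The AGM postulates prescribe the new front \cite{katsuno91,caridroit17}, and the first two DP postulates for each kind of change amount to order preservation \cite{darwiche97,konieczny17}:

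\begin{center}
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l l}
{\bf (R)} & For $\rev(A)$, \ $B'=\min(A,\preceq)$.\\
{\bf (C)} & For $\con(A)$, \ $B'=B\cup\min(A,\preceq)$.\\
{\bf (OP)} & If the change does not separate $x$ and $y$, then $x\preceq y$ iff $x\preceq' y$.
\end{tabular}}
\end{center}

\noindent These are the only properties of general DP operators that we use. Note that, if $A$ meets $B$, then $\rev(A)$ gives $B'=A\cap B$, and $\con(A)$ gives $B'=B$.

\begin{definition}[Lexicographic Revision, Moderate Contraction, \cite{nayak94,ramachandran12}]
Lexicographic revision and moderate contraction are determined by (R) and (C), respectively, together with (OP) and the following condition.
\begin{center}
{\bf (LM)} \quad If $x\in A$ and $y\notin A\cup B'$, then $x\prec' y$.
\end{center}
\end{definition}

As in \cite{aravanis25b}, condition (LM) applies whether or not the contracted sentence is currently believed.

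\begin{definition}[Natural Contraction, \cite{ramachandran12}]
Natural contraction is determined by (C) and the following condition.
\begin{center}
{\bf (NC)} \quad If $x,y\notin B'$, then $x\preceq y$ iff $x\preceq' y$.
\end{center}
\end{definition}

All three are DP operators.

\section{Training without Hindsight}
\label{sec_translation}

\subsection{Translations}

Fix a revision operator and a contraction operator. A \emph{list} is a non-empty finite sequence of changes.

\begin{definition}[Translation]
A translation of a learner consists of auxiliary atoms, an initial epistemic state, and a list $W_d$ for each batch $d$, subject to the following requirement. If batches $d_1,\ldots,d_t$, with $t\geqslant0$, take the learner from $q_0$ to $q$, then executing $W_{d_1},\ldots,W_{d_t}$ produces a front $B$ with $\pi(B)=F(q)$. The length of the translation is the greatest length of its lists.
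\end{definition}

\begin{definition}[Generated Run]
A list generates a run if, for some auxiliary atoms and initial epistemic state, the front $B$ after $p$ passes through the list satisfies $\pi(B)=[K_p]$, for every index $p$ of the run. The cost of a run is the least length of a list that generates it.
\end{definition}

In a translation, $W_d$ generates the runs obtained by repeating $d$, as in full-batch training. If several batches are presented cyclically, the concatenation of their lists generates the run observed at the ends of epochs. Conversely, a run of length $T$ is produced by a one-batch learner with $T$ states, which counts the updates. Revisions and contractions can be made to alternate, as in \cite{aravanis25b}, by inserting tautologies; this at most doubles the length.

\begin{example}[One Revision and One Contraction]
A network trained in \cite{aravanis25b} passes through the functions $\top$, $a\vee b\vee c$, $a\vee b$, and the majority of $a,b,c$. No list $\rev(A),\con(A')$ of the lexicographic-moderate pair generates this run, since all passes end with the same front. Indeed, if $A$ meets $A'$, the first pass ends with a front that lies in $A$ and meets $A'$, and neither change alters such a front. If $A$ and $A'$ are disjoint, the order inside each never changes, and every pass ends with $\min(A)\cup\min(A')$.
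\end{example}

\subsection{A Lower Bound for All DP Operators}

Let a list of $k$ changes be repeated indefinitely. We number the individual changes, or \emph{steps}, from $1$, so that pass $p$ consists of steps $(p-1)k+1,\ldots,pk$. Step $t$ has favoured set $A_t=A_{t+k}$. At \emph{time} $t$, just after that step, the state is $\preceq_t$ and the front is $B_t$. Time $0$ refers to the initial state. The \emph{traces} of a set $E\subseteq\Omega$ are the sets $E\cap B_{pk}$, for $p=0,1,\ldots$

\begin{proposition}\label{prop_count}
Suppose that $\Omega$ is partitioned into at most $m$ zones. Suppose that the non-empty traces of each zone decrease weakly under inclusion, and take at most $h$ values. Then a generated run has at most $m$ entries. If it satisfies (SD), it contains fewer than $m(h+1)$ distinct belief sets.
\end{proposition}

\begin{proof}
Let $p$ be an entry, witnessed by $\pi(y)$ with $y\in B_{pk}$. Any earlier non-empty trace of the zone of $y$ would contain $y$. So $p$ is the first index at which this zone has a non-empty trace, and there are at most $m$ entries.

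Let $p$ be an exit, witnessed by $\pi(y)$ with $y\in B_{pk}$. Then $p$ is the last index of the run at which the current trace of the zone of $y$ occurs. So there are at most $mh$ exits.

Under (SD), if $K_p\neq K_{p+1}$, then $p+1$ is an entry or $p$ is an exit. The first entry and the last exit do not arise in this way. The number $T$ of distinct belief sets therefore satisfies $T-1\leqslant(m-1)+(mh-1)$.
\end{proof}

\begin{proposition}\label{prop_general}
For any DP operators, a run generated by a list of $k$ changes has at most $2^k$ entries. If it satisfies (SD), it contains fewer than $2^{k+1}$ distinct belief sets.
\end{proposition}

\begin{proof}
Put two worlds in the same zone if no change in the list separates them. By (OP), every non-empty trace of a zone $E$ equals $\min(E,\preceq_0)$. Apply Proposition~\ref{prop_count} with $m=2^k$ and $h=1$.
\end{proof}

\subsection{Cells}

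Our constructions use \emph{cells}, which are pairwise disjoint non-empty subsets of $\Omega$. The \emph{content} of a cell $c$ is $\pi(c)$. Any finite family of non-empty contents can be realized, by reserving one assignment of the auxiliary atoms for each cell.

The worlds of each cell will initially be tied. The initial front and all favoured sets will be unions of cells. By (OP), the worlds of a cell then stay tied, and by (R) and (C) no world outside the cells ever enters the front. We may therefore treat cells as if they were single worlds. Contents that we leave unspecified are arbitrary.

\section{Natural Contraction Gives Short Translations}
\label{sec_natural}

Natural contraction leaves intact all ties among worlds outside the new front. This allows a short list to single out one of exponentially many tied cells, and later to restore the tie.

\begin{theorem}\label{thm_natural}
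With natural contraction and any DP revision operator, every learner with at most $2^S$ states, $S\geqslant1$, has a translation of length $12S+9$.
\end{theorem}

\begin{proof}
After adding unreachable states, we may take $Q=\{0,1\}^S$. Write $q[j]$ for the $j$-th bit of $q$, and $\ell(q,p)$ for the length of the longest common prefix of $q$ and $p$.

\vspace{2mm}

\noindent\underline{Registers:} Take a cell $z$ and two \emph{registers} of cells, $\Reg=\{a_q:q\in Q\}$ and $\Reg'=\{a'_q:q\in Q\}$. The content of $a_q$ is $F(q)$. A register is \emph{blank} if all its cells are tied. The register $\Reg$ \emph{holds} $p$ if
\[
a_q\preceq a_r \quad\text{iff}\quad \ell(q,p)\geqslant\ell(r,p),\qquad\text{for all } q,r\in Q,
\]
and likewise for $\Reg'$. In that case $\min(\Reg)=\{a_p\}$.

For a set $X$ of cells with $z\notin X$, let $\sel(X)$ be the list $\rev(\{z\}),\con(X)$. By (OP) and (NC), it makes $\{z\}\cup\min(X)$ the front, and preserves the order among all other cells.

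\vspace{2mm}

\noindent\underline{Writing:} For a map $f:Q\to Q$, an index $j$ and a bit $c$, put
\[
G_{j,c}=\{a'_q: q[j]=c\}\ \cup\ \{a_q: f(q)[j]\neq c\}.
\]
The \emph{writing list} of $f$ begins with $\sel(\Reg')$, and continues with the rounds
\[
\sel(\Reg),\quad \con(G_{j,0}),\quad \con(G_{j,1}),\qquad\text{for } j=1,\ldots,S.
\]
It has $4S+2$ changes. Suppose that it is executed when $\Reg$ holds $p$ and $\Reg'$ is blank, and let $v=f(p)$. We claim that after round $j$:

\begin{itemize}
\item[(i)] $\Reg$ holds $p$;
\item[(ii)] every cell of $\Reg'$ strictly precedes every cell of $\Reg\setminus\{a_p\}$;
\item[(iii)] $a'_q\preceq a'_r$ iff $\min\{j,\ell(q,v)\}\geqslant\min\{j,\ell(r,v)\}$.
\end{itemize}

For $j=0$, these hold after $\sel(\Reg')$. Assume them for $j-1$. Then $\sel(\Reg)$ makes $\{z,a_p\}$ the front and preserves the three properties. The cell $a_p$ stays in the front for the rest of the round.

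For $c\neq v[j]$, the set $G_{j,c}$ contains $a_p$. The corresponding contraction thus alters nothing, whether it comes first or second. For $c=v[j]$, the set $G_{j,c}$ omits $a_p$. By (ii) and (iii), its minimal cells are exactly the $a'_q$ with $\ell(q,v)\geqslant j$. These cells join the front, and nothing else moves. This proves the claim. At the end, $\Reg$ holds $p$ and $\Reg'$ holds $f(p)$.

\vspace{2mm}

\noindent\underline{Erasing:} Put $H_{j,c}=\{a_q:q[j]=c\}$. The \emph{erasing list} begins with $\sel(\Reg)$, and continues with the rounds
\[
\con(H_{j,0}),\quad\con(H_{j,1}),\qquad\text{for } j=S,\ldots,1.
\]
It has $2S+2$ changes. Suppose that $\Reg$ holds $p$, and let $X_j=\{a_q:\ell(q,p)\geqslant j\}$. We claim that, before round $j$, the front is $\{z\}\cup X_j$ and the other cells of $\Reg$ are in their original order. This is true for $j=S$.

In round $j$, the contraction with $c=p[j]$ alters nothing, since $a_p\in H_{j,c}$. For $c\neq p[j]$, the set $H_{j,c}$ is disjoint from $X_j$ and contains $X_{j-1}\setminus X_j$, which is therefore its minimum. So the front becomes $\{z\}\cup X_{j-1}$, as required. At the end it contains $X_0=\Reg$, and $\Reg$ is blank. No cell of $\Reg'$ has been favoured, so the order inside $\Reg'$ is unchanged.

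\vspace{2mm}

\noindent\underline{The Translation:} Initially, $\Reg$ holds $q_0$ and precedes all other worlds, and $\Reg'$ is blank. The list $W_d$ consists of the writing list of $\delta(\cdot,d)$ and the erasing list; then the same two lists for the identity map, with the registers interchanged; and finally $\rev(\Reg)$. Its length is $2(6S+4)+1=12S+9$.

If $\Reg$ holds $p$ and $\Reg'$ is blank before $W_d$, then $\Reg$ holds $\delta(p,d)$ and $\Reg'$ is blank before the final revision. That revision preserves both facts, by (OP), and makes $\{a_{\delta(p,d)}\}$ the front. The theorem follows by induction on the number of batches.
\end{proof}

\begin{remark}
The sentences can be short as well. Suppose that the test $x\in F(q)$ and the maps $\delta(\cdot,d)$ are given by Boolean circuits of total size $C$, inputs included. Use $S$ atoms for $q$, two atoms to distinguish $z$, $\Reg$ and $\Reg'$, and one atom for each gate, as in Tseitin's encoding \cite{tseitin68}. Let the cells $a_q$ and $a'_q$ contain just those worlds, with the appropriate state and register atoms, in which all gates have their correct values and the input is accepted. This constraint is a formula of size $O(C)$. Each favoured set other than $\{z\}$ is defined by adding to it a condition on boundedly many atoms.
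\end{remark}

\section{Moderate Contraction Forces Long Translations}
\label{sec_moderate}

\subsection{Lower Bounds}

For the lexicographic-moderate pair, the exponential bounds of Proposition~\ref{prop_general} collapse to polynomial ones, however many auxiliary atoms are used.

\begin{theorem}\label{thm_lower}
With lexicographic revision and moderate contraction, a run generated by a list of $k$ changes has at most $2k$ entries. If it satisfies (SD), it contains fewer than $8k(k+1)\leqslant16k^2$ distinct belief sets.
\end{theorem}

\begin{proof}
We shall apply Proposition~\ref{prop_count} with $m=2k$ and $h=4k+3$. Two facts will be used. By (R) and (C),
\begin{equation}\label{eq_front}
B_t\subseteq B_{t-1}\cup A_t .
\end{equation}
By (LM),
\begin{equation}\label{eq_tie}
\text{if step $t$ separates two worlds that are tied at time $t$, then both lie in $B_t$.}
\end{equation}

\noindent\underline{Zones:} Let $Z_0=\Omega$. For $s\geqslant1$, let $Z_s$ consist of the worlds $x$ for which the vector
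\[
\big(\mathbf{1}_{A_s}(x),\ \mathbf{1}_{A_{s-1}}(x),\ \ldots,\ \mathbf{1}_{A_1}(x)\big)
\]
is lexicographically greatest. This is the usual description of the front after a history of lexicographic revisions (see \cite{liberatore23}), applied here to contractions too.

The set $Z_s$ is a class of the equivalence relation ``separated by none of the steps $1,\ldots,s$''. These relations become finer as $s$ grows, so any two of the sets $Z_s$ are nested or disjoint. For $s\geqslant k$, the vectors for $s$ and $s+k$ have the same first $k$ coordinates, and these determine the rest. Hence $Z_{s+k}=Z_s$, and there are at most $2k$ distinct sets $Z_s$.

Put two worlds in the same zone if the smallest set $Z_s$ containing the one is also the smallest containing the other. There are at most $2k$ zones, and the zone of $y$ lies inside every $Z_s$ that contains $y$. The zones depend on the list only.

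\begin{lemmaA}
If $y\in B_t$ for some $t\geqslant pk$, then $y$ is $\preceq_{pk}$-minimal in its zone.
\end{lemmaA}

\begin{proof}
By taking $\preceq_{pk}$ as the initial state, we may assume $p=0$. Let $s$ be the least time with $y\in B_s$. The case $s=0$ is clear, so let $s\geqslant1$.

Suppose that $y\notin Z_s$. Choose $x\in Z_s$, and let $u\leqslant s$ be the last step that separates $x$ and $y$. By the definition of $Z_s$, we have $x\in A_u$ and $y\notin A_u$. By \eqref{eq_front} and the choice of $s$, we have $y\in A_s$, so $u<s$. Thus $y\notin B_u$, and (LM) gives $x\prec_u y$. By (OP), $x\prec_s y$, which contradicts $y\in B_s$.

Hence $y\in Z_s$, and $y$ is $\preceq_s$-minimal there. The order inside $Z_s$ is the same at times $0$ and $s$, by (OP). So $y$ is $\preceq_0$-minimal in $Z_s$, and therefore in its zone.
\end{proof}

Suppose that a zone $E$ meets $B_{pk}$. By Lemma~A, every member of a later trace of $E$ is $\preceq_{pk}$-minimal in $E$, and so belongs to $B_{pk}$. Thus the non-empty traces of $E$ decrease weakly. It remains to bound the number of strict decreases.

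\vspace{2mm}

\noindent\underline{Broken Ties:} There may be very many ties in the initial state. We show that they are first broken in only a few passes.

\begin{lemmaB}
There is a set $\Pi$ of at most $4k+2$ positive integers with the following property. If two worlds are tied at times $0,k,\ldots,(p-1)k$, but not at time $pk$, then $p\in\Pi$.
\end{lemmaB}

\begin{proof}
Say that $y$ \emph{lapses} at step $s\geqslant1$ if $s$ is the first step in its residue class modulo $k$ for which $y\notin B_s$. The two \emph{sides} of step $s$ are $A_s$ and $\Omega\setminus A_s$; they depend only on the residue class. Call $s$ \emph{critical} if it has a side such that some world of that side lapses at $s$, and every world of that side lapses at $s$ or at an earlier step of the same residue class. Each residue class and side accounts for at most one critical step. So there are at most $2k$ critical steps.

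We claim that, if a world $y$ lapses at a step $s>2k$, then $(s-k,s]$ contains a critical step. Let $u$ be the earliest step in this interval at which $y$ lapses; note that $u>k$. Suppose that $u$ is not critical. Then some world $x$, on the same side of step $u$ as $y$, lies in the front at all positive times $u,u-k,u-2k,\ldots$ Consequently $x\prec_u y$, while $x$ and $y$ are tied at all positive times $u-k,u-2k,\ldots$

By (OP), some step strictly between $u-k$ and $u$ separates $x$ and $y$. Let $v$ be the last one. Then $x\prec_t y$, and hence $y\notin B_t$, for all $t\in[v,u]$. Since $y$ lapses at $s$, we have $y\in B_{s-k}$. As $s-k<u$, it follows that $v>s-k$.

Now let $i\geqslant1$ satisfy $v-ik\geqslant1$. The two worlds are tied at time $u-ik$, and no step in $(v-ik,u-ik]$ separates them. So they are tied at time $v-ik$. Step $v-ik$ does separate them, and \eqref{eq_tie} gives $y\in B_{v-ik}$. Therefore $y$ lapses at $v\in(s-k,u)$. This contradicts the choice of $u$, and proves the claim.

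Let $\Pi$ consist of $1$, $2$, the numbers of the passes that contain a critical step, and their successors. Suppose that two worlds are as in the statement, with $p\geqslant3$. Some step of pass $p$ separates them; let $s$ be the last. They are not tied at time $s$, so one of them, $y$, is outside $B_s$. For $1\leqslant i<p$, step $s-ik$ is the last step of pass $p-i$ that separates them, and they are tied at the end of that pass. By (OP) and \eqref{eq_tie}, $y\in B_{s-ik}$. Thus $y$ lapses at $s>2k$. By the claim, pass $p$ or pass $p-1$ contains a critical step, and $p\in\Pi$.
\end{proof}

\noindent\underline{Counting:} Let a zone $E$ have successive non-empty traces at indices $p<q$, and suppose that they differ. Choose $x$ in the later trace, and $y$ in the earlier trace but not in the later. By Lemma~A, both are minimal in $E$, and hence tied, at times $0,k,\ldots,pk$. They are not tied at time $qk$. By Lemma~B, the interval $(p,q]$ meets $\Pi$. These intervals are pairwise disjoint, so $E$ has at most $4k+3$ distinct non-empty traces. Proposition~\ref{prop_count} completes the proof.
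\end{proof}

\subsection{Matching Constructions}

We next show that translations always exist for finite-state learners, and that the quadratic bound of Theorem~\ref{thm_lower} is attained, up to a constant, by every shrinking run without repetitions.

\begin{theorem}\label{thm_upper}
With moderate contraction and any DP revision operator, the following hold.
\begin{itemize}
\item[(a)] Every learner with $N$ states has a translation of length $4N+3$.
\item[(b)] Every shrinking run $K_0,\ldots,K_{T-1}$ is generated by a list of $15\lceil\sqrt T\,\rceil+4$ changes.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Gates:} Let $z$ be a cell in the front. Let $X\neq\varnothing$ and $G$ be disjoint sets of cells that omit $z$. Define $\gate(X,G)$ to be the list
\[
\con(\{z\}\cup X),\quad\con(X\cup G).
\]
Its first change leaves the front as it is, because $z$ is in the front. If the front meets $X\cup G$, so does the second. Otherwise, by (LM), the first change places all of $X$ strictly before all of $G$, and the second adds exactly $\min(X)$ to the front. Neither change separates two cells of $X$.

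\vspace{2mm}

\noindent\underline{Part (a):} Take cells $z$, $\Reg=\{a_q:q\in Q\}$ and $\Reg'=\{a'_q:q\in Q\}$, where $a_q$ has content $F(q)$. The initial front is $\{a_{q_0}\}$. The list $W_d$ is shown below, with the successive fronts when it starts from $\{a_p\}$ and $v=\delta(p,d)$.

\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l}
Changes & Resulting front\\ \hline
$\con(\{z\})$ & $\{z,a_p\}$\\
$\gate\big(\{a'_q\},\{a_r:\delta(r,d)\neq q\}\big)$, for each $q$ & $\{z,a_p,a'_v\}$\\
$\rev(\{z\}\cup\Reg')$ & $\{z,a'_v\}$\\
$\gate\big(\{a_q\},\{a'_r:r\neq q\}\big)$, for each $q$ & $\{z,a'_v,a_v\}$\\
$\rev(\Reg)$ & $\{a_v\}$
\end{tabular}}
\end{center}

\noindent This is a translation of length $4N+3$.

\vspace{2mm}

\noindent\underline{Part (b):} Let $m=\lceil\sqrt T\,\rceil$, and let all subscripts of cells range over $\{0,\ldots,m-1\}$. Take a cell $z$, counter cells $u_i,u'_i,v_j,v'_j$, and a \emph{grid} of cells $g_{i,j}$. The grid has rows $R_i=\{g_{i,j}:j<m\}$ and columns $C_j=\{g_{i,j}:i<m\}$. If $jm+i<T$, the content of $g_{i,j}$ is $[K_{jm+i}]$. Every other cell has content $[K_{T-1}]$. Let $U$ consist of $z$ and the unprimed counter cells, and $U'$ of $z$ and the primed ones.

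After $p=jm+i<T$ passes, we shall have
\[
(\mathcal{I}_p)\qquad \min(R_h)=\{g_{h,l}:l\geqslant j\}\ \text{ for all } h,\qquad B=\{z,u_i,v_j\}\cup\min(R_i).
\]
Since the run is shrinking, this gives $\pi(B)=[K_p]$. To obtain $(\mathcal{I}_0)$, start with the front $\{z,u_0,v_0\}\cup R_0$, and tie all other worlds. Now assume $(\mathcal{I}_p)$, and let $p+1=j^+m+i^+<T$. The list has four stages.

\begin{enumerate}
\item \emph{Advance the counter.} For each $h$, with $h+1$ taken modulo $m$, execute
\begin{align*}
&\gate\big(\{u'_{h+1}\},\ \{u_l:l\neq h\}\big),\\
&\gate\big(\{v'_{h}\},\ \{u_{m-1}\}\cup\{v_l:l\neq h\}\big),\\
&\gate\big(\{v'_{h+1}\},\ \{u_l:l\neq m-1\}\cup\{v_l:l\neq h\}\big).
\end{align*}
These gates add exactly $u'_{i^+}$ and $v'_{j^+}$ to the front. Execute $\rev(U')$. Then, for each $h$, execute $\gate(\{u_h\},\{u'_l:l\neq h\})$ and $\gate(\{v_h\},\{v'_l:l\neq h\})$. Finally execute $\rev(U)$. The front is now $\{z,u_{i^+},v_{j^+}\}$. No grid cell has been favoured, so the order inside the grid is unchanged.

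\item \emph{Tie the remaining columns.} Execute $\con(R_h)$ for each $h$, and then $\rev(U)$. None of the contractions separates two cells of one row. Together, they therefore add to the front exactly the columns $C_l$ with $l\geqslant j$. The revision removes these cells from the front, and keeps them tied.

\item \emph{Discard a column if necessary.} Execute $\gate(C_h,\{v_l:l>h\})$ for each $h$, and then $\rev(U)$. Gate $h$ adds cells exactly when $h\geqslant j^+$. In that case it adds all of $C_h$, because $j^+\geqslant j$ and no change in this stage separates two cells of one column. The minimal cells of the grid are now the columns $C_h$ with $h\geqslant j^+$. The revision preserves this, and restores the front $\{z,u_{i^+},v_{j^+}\}$.

\item \emph{Display a row.} Execute $\gate(R_h,\{u_l:l\neq h\})$ for each $h$. This preserves the order inside every row, and adds exactly $\min(R_{i^+})$ to the front.
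\end{enumerate}

Thus $(\mathcal{I}_{p+1})$ holds. The list does not depend on $p$, and its length is $(10m+2)+(m+1)+(2m+1)+2m=15m+4$.
\end{proof}

\section{The Gap is Exponential}
\label{sec_gap}

We now fix lexicographic revision, and compare the two contraction operators.

\begin{corollary}\label{cor_table}
Let $T,N\geqslant2$. With lexicographic revision, the cost $k$ of each run of $T$ pairwise distinct belief sets, of the kinds listed, obeys the following bounds. The last row bounds the worst case, over learners with $N$ states, of the least length $k$ of a translation.

\begin{center}
\small\upshape
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & {\bf Moderate contraction} & {\bf Natural contraction}\\ \hline\hline
(SD) run & $\sqrt T/4<k\leqslant4T+3$ & $\log_2T-1<k\leqslant12\lceil\log_2T\rceil+9$\\ \hline
Shrinking run & $\sqrt T/4<k\leqslant15\lceil\sqrt T\,\rceil+4$ & $\log_2T-1<k\leqslant12\lceil\log_2T\rceil+9$\\ \hline
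Growing run & $T/2\leqslant k\leqslant4T+3$ & $\log_2T\leqslant k\leqslant12\lceil\log_2T\rceil+9$\\ \hline
Worst learner & $N/2\leqslant k\leqslant4N+3$ & $\log_2N\leqslant k\leqslant12\lceil\log_2N\rceil+9$\\ \hline
\end{tabular}}
\end{center}

\noindent The lower bounds in the last column hold for all DP operators. In the last row, the number $n$ of inputs is any number with $2^n\geqslant N$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm_natural} and~\ref{thm_upper}. The lower bounds follow from Proposition~\ref{prop_general} and Theorem~\ref{thm_lower}, since every index of a strictly growing run is an entry. For the last row, take a one-batch learner that steps through a strictly growing run of length $N$.
\end{proof}

Long growing runs require no specially designed learning algorithm. Ordinary gradient descent produces them.

\begin{theorem}\label{thm_neuron}
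For every $n\geqslant1$, there are initial parameters and a one-example training set for a single sigmoid neuron with $n$ binary inputs, such that gradient descent on the cross-entropy loss, with learning rate $1$, has the following properties.
\begin{itemize}
\item[(a)] Its runs satisfy (SD).
\item[(b)] With lexicographic revision and moderate contraction, its shortest translation has length between $2^{n-1}$ and $2^{n+3}+3$.
\item[(c)] With lexicographic revision and natural contraction, its shortest translation has length between $n$ and $12n+21$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\sigma$ be the logistic function. The neuron accepts $x$ if $\sigma(w\cdot x+b)\geqslant1/2$, that is, if $w\cdot x\geqslant-b$. Start with $w_i=2^{i-1}$ and $b=1-2^n$. Then $w\cdot x$ takes each of the values $0,\ldots,2^n-1$ once, and exactly one input is accepted.

Train on the all-zero input with label $1$. The loss is $-\ln\sigma(b)$. An update therefore fixes $w$, and replaces $b$ by $b+\sigma(-b)$. The bias increases, so the runs are growing, which gives (a).

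Each increment is less than $1$, so an update adds at most one input. While $b<0$, each increment exceeds $1/2$. Hence all inputs are accepted after $2(2^n-1)$ updates, and they remain accepted. The run up to that point has exactly $2^n$ entries. Theorem~\ref{thm_lower} and Proposition~\ref{prop_general} give the two lower bounds.

Finally, the belief sets of the neuron are those of a learner with $2^{n+1}$ states that counts the updates and then stays in its last state. Theorems~\ref{thm_upper} and~\ref{thm_natural} give the two upper bounds.
\end{proof}

By the theorem of \cite{aravanis25b}, two changes per update reproduce this same run when the sentences are chosen in hindsight.

\begin{remark}
The special weights are not essential to the lower bound. Take any initial parameters for which the values $w\cdot x$ are distinct and some input is accepted, and any positive learning rate below the least gap between those values. On the same example, the bias tends to infinity, and the rejected inputs become accepted one at a time. If $r$ inputs are initially rejected, the lexicographic-moderate pair thus needs at least $(r+1)/2$ changes per update.
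\end{remark}

\section{Conclusion}

Deterministic finite-precision training of a binary ANN, with consistent belief sets, can be carried out by standard DP operators on sentences that depend on the batch alone. Condition (SD) is not needed for this. Our constructions do rely on auxiliary atoms, so that the plausibility order can store the state of the learner.

Once hindsight is removed, the choice of contraction operator matters greatly. Natural contraction needs a number of changes linear in the learner's memory, which is optimal in the worst case. The pair proposed in \cite{aravanis25b} may need exponentially many, and the exponential gap appears on every (SD) run without repetitions that is driven by one batch. For that pair, gaining models is also quadratically more expensive than losing them.

We have not determined the cost for other standard pairs. For natural revision with moderate contraction, for instance, our results place the worst case only between $\log_2N$ and $4N+3$.

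\end{document}
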